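\documentclass[a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem{Proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\AK}{\mathcal{AK}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\begin{document}
\title[Optimal detection rates]{On optimal detection rates of link invariants, and integral Khovanov--Rozansky homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kelom\"aki, Lacabanne, Tubbenhauer, Vaz and Zhang showed that the value ratio and the detection ratio of many invariants of prime alternating links decay exponentially, with universal rate $0.9943\ldots$. We determine the best possible constants in their theorem. The optimal rate is $0.989\ldots$ for values and $0.983\ldots$ for detection, and the optimal base for the size of a typical fiber exceeds $1.016$. We also prove exponential decay for two theories that they left open: integral Khovanov--Rozansky homology of every rank, and integral HOMFLYPT homology. This holds for all these invariants jointly, on prime alternating knots as well as links.
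\end{abstract}

\maketitle

\section{Introduction}

This paper asks how fast link invariants lose their ability to tell links apart. An invariant $Q$ cuts a finite set $X$ of links into fibers. Following \cite{KLTVZ}, the \emph{value ratio} and the \emph{detection ratio} are
\[
v_Q(X)=\frac{\#\{\text{fibers}\}}{\#X},\qquad
d_Q(X)=\frac{\#\{\text{fibers with one element}\}}{\#X}.
\]
Let $\AL_n$ be the set of prime alternating links with at most $n$ crossings, and let $\AK_n$ be the subset of knots. Links are non-split, unoriented and taken up to isotopy. If $Q$ needs an orientation, then $Q(L)$ means the multiset of its values over all orientations of $L$.

We call $Q$ \emph{insensitive to mutation} if it is unchanged by Conway mutation of reduced alternating diagrams. The \emph{green invariants} are those covered by the main theorem of \cite{KLTVZ}, see Table 1 there. They include the Jones, Alexander, HOMFLYPT and Kauffman polynomials, even and odd Khovanov homology over $\Z$, knot Floer homology over $\mathbb F_2$, and the double branched cover.

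\begin{Theorem}\label{T:Main}
The constants $\rho_v,\rho_d,\eta_*$ defined in \eqref{Eq:Constants} satisfy
\[
0.9890<\rho_v<0.9898,\qquad 0.9830<\rho_d<0.9839,\qquad 1.016<\eta_*<1.022,
\]
and the following hold.
\begin{enumerate}
\item[(a)] Let $Q$ be insensitive to mutation, for example any collection of green invariants. Then $v_Q(\AL_n)\in O(\delta^n)$ for all $\delta>\rho_v$, and $d_Q(\AL_n)\in O(\delta^n)$ for all $\delta>\rho_d$. For $1<\eta<\eta_*$, the proportion of $\AL_n$ lying in fibers of size less than $\eta^n$ decays exponentially.

\item[(b)] All three constants are optimal. For the oriented double branched cover, the three assertions of \textup{(a)} fail whenever $0<\delta<\rho_v$, $0<\delta<\rho_d$ and $\eta>\eta_*$, respectively.

\item[(c)] Let $\mathbf Q$ record the homotopy types of the equivariant $\gl_N$ Khovanov--Rozansky complexes over $\Z$ for all $N\geq2$, the HOMFLYPT homology over $\Z$, and the mutation class. Let $X_n$ be $\AL_n$ or $\AK_n$. Then $v_{\mathbf Q}(X_n)$ and $d_{\mathbf Q}(X_n)$ decay exponentially. For some $\eta>1$, so does the proportion of $X_n$ lying in fibers of size less than $\eta^n$.
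\end{enumerate}
\end{Theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & In \cite{KLTVZ} & Here\\
\midrule
Green invariants, value ratio & $0.9943\ldots$ & $0.989\ldots$, optimal\\
Green invariants, detection ratio & $0.9943\ldots$ & $0.983\ldots$, optimal\\
Green invariants, fiber size & $1.0056\ldots$ & $\eta_*>1.016$, optimal\\
Khovanov--Rozansky homology over $\Z$ & open & exponential decay\\
HOMFLYPT homology over $\Z$ & open & exponential decay\\
Alternating knots in place of links & not covered & exponential decay\\
\bottomrule
\end{tabular}
\medskip
\caption{Theorem \ref{T:Main} compared with the main theorem of \cite{KLTVZ}.}
\end{table}

\subsection{What is new, roughly speaking}

Sundberg and Thistlethwaite \cite{ST} found the growth rate $\lambda=6.1479\ldots$ of prime alternating links. Stoimenow \cite{St} showed that their mutation classes grow more slowly, and \cite{KLTVZ} lowered his bound to $6.1133\ldots$. All three estimates in the main theorem of \cite{KLTVZ} come from this one number.

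Two things are lost on that route. The count permutes the summands of tangle sums, but does not rotate polyhedral pieces. Also, the number of mutation classes says little about how many are singletons, or how large the class of a typical link is. We therefore weight each tangle by the size of its mutation class raised to a power $-s$. Values correspond to $s=1$, detection to $s\to\infty$, and typical fibers to $s\to0$. Greene's theorem \cite{Gr} shows that the resulting bounds are attained.

For Khovanov--Rozansky homology the obstacle is different. Already for $N=2$ it is not a mutation invariant of links \cite{We}. Jaeger \cite{Ja} proved invariance under component-preserving positive mutation for the reduced rational theory with $N$ odd; see \cite{KWZ} for recent work on $N=2$. Our point is that a single local coincidence suffices. We prove that the pretzel tangles $[1/3]+[-1/3]$ and $[-1/3]+[1/3]$, with parallel orientation, have homotopy equivalent complexes over $\Z$ for every $N$. An alternating form of this pair occurs linearly often in almost every alternating knot or link.

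\subsection{Some remarks}

\begin{Remark}
Part (c) passes to everything computed from $\mathbf Q$. This includes Khovanov--Rozansky homology with any coefficients and all its deformations.
\end{Remark}

\begin{Remark}(\emph{Earlier ideas used in part \textup{(c)}.})
The counting is a version of Chapman's pattern theorem for alternating knots \cite{Ch}, which follows Kesten \cite{Ke}. The simplification of antiparallel twists goes back to Krasner \cite{Kr1}. The argument for HOMFLYPT homology adapts that of Jaeger, who treated knots over $\mathbb Q$. Lobb \cite{Lo} found infinite families of Kanenobu knots with equal Khovanov--Rozansky homologies, but these families are too sparse to affect the ratios above.
\end{Remark}

\begin{Remark}(\emph{What is not proved.})
We do not compute the rates in (c). The colored homologies and general Khovanov--Floer theories in \cite[Table 1]{KLTVZ} are not treated, and neither are non-alternating links. In (a) we assume insensitivity to all mutations, rather than only to oriented ones; Lemma \ref{L:Green} checks this for the green invariants. Optimality in (b) refers to the green invariants as a family, since a single one, such as the signature, can do much worse.
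\end{Remark}

\section{Proof of the main result: the optimal rates}\label{S:Rates}

There are three steps. We recall the normal form of alternating tangles and read off the sizes of mutation classes from it. We then locate the singularities of the weighted generating functions. Finally, we pass from tangles to links. The numerical bounds are postponed to Section \ref{S:Numbers}.

Tangles have four ends NW, NE, SE, SW. We write $c$ for a single crossing, $S+T$ for the horizontal sum, $S*T$ for the vertical sum, and $|T|$ for the number of crossings. The \emph{closure} $\widehat T$ joins the four ends to one new crossing outside the disk. The group $V\cong(\Z/2\Z)^2$ of half-turns about the three coordinate axes acts on tangles, and a mutation applies an element of $V$ to a subtangle.

Let $\T$ be the set of tangle shadows with prime reduced closure, taken up to flypes inside the disk. We turn shadows into alternating diagrams by a fixed convention at NW. Shade the north and south regions. The Tait graph of $\widehat T$ is then a $2$-connected plane graph, rooted at the edge of the new crossing. If this graph is simple and $3$-connected, then replacing each crossing of $T$ by an empty disk, called a \emph{slot}, gives a \emph{basic template}. We fix an identification of each slot with the standard disk, compatible with the shading.

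We use the following results of \cite{ST}, which rest on the flyping theorem \cite{MT} and on Tutte's census \cite{Tu}. See also \cite[Section 2]{KLTVZ} for (ii), and \cite[Section 1 and Lemma 7]{Ch} for an account of (i) and (iii).

\begin{Lemma}\label{L:ST}
\leavevmode
\begin{enumerate}
\item[(i)] Every $T\in\T$ has exactly one of the following forms, with uniquely determined data, and all such data occur:
\begin{itemize}
\item the crossing $c$;
\item a horizontal sum $c+\dots+c+T_1+\dots+T_k$ with $j$ free crossings, where $j,k\geq0$, $j+k\geq2$, and each $T_i\in\T$ is neither $c$ nor a horizontal sum;
\item a vertical sum, defined in the same way;
\item a polyhedral tangle, that is, a basic template filled with arbitrary $T_1,\dots,T_k\in\T$.
\end{itemize}
\item[(ii)] The generating function $q(x)=x^5+\cdots$ of basic templates by slots has radius of convergence $1/4$. Moreover $q(1/4)=1/540$ and $q'(1/4)=167/2025$.
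\item[(iii)] Closure maps the tangles in $\T$ with $n-1$ crossings onto the prime alternating links with $n$ crossings. Each link has at most $8(2n-3)<16n$ preimages. The $n$th roots of both counts tend to $\lambda=(101+\sqrt{21001})/40$.
\end{enumerate}
\end{Lemma}

We call $T_1,\dots,T_k$ the \emph{children} of $T$. Write $T\sim T'$ if the Tait graphs of the closures have isomorphic cycle matroids, with root matching root. Flypes and mutations do not change this rooted matroid. Let $\mu(T)$ be the size of the class of $T$ in $\T$.

For a sum $T$, let $m(T)\leq k!$ be the number of distinct orderings of the list of classes of its children. For polyhedral $T$, label each slot by the class of its child, and let $m(T)\leq4$ be the size of the $V$-orbit of the labeled template.

\begin{Lemma}\label{L:Classes}
For $T\neq c$ we have $\mu(T)=m(T)\prod_i\mu(T_i)$. If $T\sim T'$, then $\widehat T$ and $\widehat{T'}$ are related by flypes and mutations of reduced alternating diagrams.
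\end{Lemma}

\begin{proof}
A connected matroid with at least three elements has a unique tree decomposition into circuits, cocircuits and $3$-connected pieces, with no two circuits and no two cocircuits adjacent \cite{CE}. Lemma \ref{L:ST}(i) is this decomposition, read from the root. By Whitney \cite{Wh}, an isomorphism between the matroids of simple $3$-connected planar graphs comes from a graph isomorphism, and such a graph embeds uniquely in the sphere up to reflection. Reflecting the embedding and reversing the root edge generate the action of $V$ on templates.

Hence two sums are equivalent exactly when they have the same direction, the same $j$, and the same classes of children up to order. Two polyhedral tangles are equivalent exactly when their labeled templates lie in one $V$-orbit. This gives the product formula.

To exchange adjacent summands, rotate their sum and then rotate each summand back. To move a template by an element of $V$, rotate the whole tangle and then correct each slot. The second claim follows by induction.
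\end{proof}

For $s\in[0,\infty]$ and $z>0$, give $T$ the weight $w(T)=\mu(T)^{-s}z^{|T|}$, where $1^{-\infty}=1$. Put
\[
W_s(z)=\sum_{T\in\T}w(T).
\]
Let $y$ be the total weight of the polyhedral tangles and $h$ that of the horizontal sums. A quarter turn of shadows preserves $\mu$ and exchanges the two kinds of sums. So $W_s(z)=z+2h+y$, and the possible children of a horizontal sum have total weight $\gamma=h+y$. The same holds for vertical sums. By Lemma \ref{L:Classes},
\begin{equation}\label{Eq:Product}
w(T)=m(T)^{-s}\,\Pi(T),\qquad\text{where}\quad \Pi(T)=z^j\prod_iw(T_i),
\end{equation}
with $j=0$ in the polyhedral case. The sum of $\Pi(T)$ over polyhedral tangles is $q(W_s(z))$. Over the sums of one direction it is
\[
H(z,\gamma)=\frac1{(1-z)(1-\gamma)}-1-z-\gamma.
\]

\begin{Lemma}\label{L:Radius}
For each $s\in[0,\infty]$ there is a unique $r_s>0$ with $W_s(r_s)=1/4$. It is nondecreasing in $s$, and $r_s\to r_\infty$ as $s\to\infty$. For $s<\infty$, it is the radius of convergence of $W_s$. In particular $r_0=1/\lambda$.
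\end{Lemma}

\begin{proof}
We first show that the condition $W_s(z)<1/4$ is open in $(s,z)$. Suppose that $W=W_s(z)<1/4$. Then $y\leq q(W)\leq1/540$, so
\[
(1-z)(1-\gamma)^2\geq1-z-2\gamma=1-W-y\geq\tfrac{101}{135}.
\]
Thus $\partial_\gamma H(z,\gamma)\leq34/101$.

By monotonicity it suffices to consider $z'\geq z$ and $s'\leq s$, with weights $w'\geq w$. Let $\Gamma_n$ be the sum of $w'-w$ over the vertical sums and polyhedral tangles with at most $n$ crossings. The same sum over all tangles with at most $n$ crossings is at most $z'-z+2\Gamma_n$. By \eqref{Eq:Product},
\[
w'-w\leq(\Pi'-\Pi)+(m^{-s'}-m^{-s})\Pi.
\]
By dominated convergence, the last term sums to $o(1)$ as $s'\to s$. Children have fewer crossings than their parent, and $H$ and $q$ have nonnegative coefficients. Therefore, uniformly in $n$,
\[
\Gamma_{n+1}\leq H(z',\gamma+\Gamma_n)-H(z,\gamma)+q(W+z'-z+2\Gamma_n)-q(W)+o(1).
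\]
Now $\frac{34}{101}+2\cdot\frac{167}{2025}<\frac23$. So for small $\varepsilon>0$, and $(s',z')$ close enough to $(s,z)$, the bound $\Gamma_n\leq\varepsilon$ implies $\Gamma_{n+1}\leq\frac23\varepsilon+o(1)\leq\varepsilon$. As $\Gamma_1=0$, we get $W_{s'}(z')\leq W+z'-z+2\varepsilon<1/4$. This proves openness.

The function $W_s$ is left continuous, small near $0$, at least $z$, and strictly increasing where finite. So $\{z>0\mid W_s(z)<1/4\}$ is an interval $(0,r_s)$, and $W_s(r_s)=1/4$. Monotonicity in $s$ is clear, and openness at $s=\infty$ gives $r_s\to r_\infty$.

For $s<\infty$ we have $W_s\geq y\geq4^{-s}q(W_s)$. Since $q$ diverges beyond $1/4$, this forces $W_s(z)=\infty$ for $z>r_s$.
\end{proof}

From now on take $z=r_s$, and write $y_s,\gamma_s$ accordingly. Let $A_s$ be the total weight of the horizontal sums without free crossings. Each free crossing multiplies a weight by $z$, so $1+W_s=(1+\gamma_s+A_s)/(1-z)$. Hence
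\begin{equation}\label{Eq:Critical}
\tfrac54(1-r_s)=1+\gamma_s+A_s,\qquad
\gamma_s=\tfrac12\big(\tfrac14-r_s+y_s\big),\qquad\text{and so}\qquad
r_s=\tfrac16-\tfrac23y_s-\tfrac43A_s.
\end{equation}
Since $r_s\geq r_0$ and $y_s\leq y_0=1/540$, we have $\gamma_s\leq\gamma_0=0.044597\ldots$.

\begin{Lemma}\label{L:Slope}
Let $a$ and $b$ be the sums of $r_0^{|T|}\log m(T)$ over the horizontal sums without free crossings and over the polyhedral tangles, respectively. Put $\kappa=\frac12(1-\gamma_0)^{-2}$. Then
\[
\lim_{s\downarrow0}\frac{r_s-r_0}{s}=\frac{a+\kappa b}{5/4-\kappa}.
\]
\end{Lemma}

\begin{proof}
Let $a_s$ and $b_s$ be the sums of $s^{-1}(1-m^{-s})\Pi$ over the same two families, at $z=r_s$. Then
\[
A_s=\frac{\gamma_s^2}{1-\gamma_s}-sa_s,\qquad y_s=\frac1{540}-sb_s.
\]
The summands are dominated by $\Pi\log k!$ and $\Pi\log4$. These majorants sum to $\sum_{k\geq2}\gamma_s^k\log k!$ and $(\log4)/540$, so $a_s$ and $b_s$ are bounded. Equation \eqref{Eq:Critical} becomes
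\[
\tfrac54(1-r_s)-\frac1{1-\gamma_s}+sa_s=0,\qquad
\gamma_s=\tfrac12\big(\tfrac14-r_s+\tfrac1{540}-sb_s\big).
\]
After substituting the second equation into the first, the derivative of the left side with respect to $r_s$ is at most $\kappa-5/4<0$. Thus $r_s=r_0+O(s)$.

It follows that the summands and the majorants converge termwise as $s\to0$, and that the sums of the majorants converge to their values at $s=0$. The generalized dominated convergence theorem gives $a_s\to a$ and $b_s\to b$. Expanding the last display to first order in $s$ finishes the proof.
\end{proof}

We can now define
\begin{equation}\label{Eq:Constants}
\rho_v=\frac{r_0}{r_1},\qquad \rho_d=\frac{r_0}{r_\infty},\qquad
\eta_*=\lim_{s\downarrow0}\Big(\frac{r_s}{r_0}\Big)^{1/s}=\exp\frac{a+\kappa b}{r_0(5/4-\kappa)}.
\end{equation}

\begin{Lemma}\label{L:Green}
The green invariants are insensitive to mutation.
\end{Lemma}

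\begin{proof}
An element of $V$ either preserves the pair of incoming ends or exchanges it with the outgoing pair. In the second case, reverse all strands inside the rotated tangle. This gives a bijection between the orientations of two mutant diagrams which preserves the sign of every crossing.

For the green polynomials, invariance under general mutation is recalled in \cite[Section 2]{KLTVZ}, and the determinant follows. For odd Khovanov homology it is \cite{Bl}. For the double branched cover, and hence its Floer homology, it is classical; see \cite{Gr}. The signature of a reduced alternating diagram depends only on the number of positive crossings and the number of vertices of a Tait graph \cite{Tr}.

For the last two invariants we use the reductions quoted in the proof of the main theorem of \cite{KLTVZ}. Knot Floer homology of an alternating link is determined by the Alexander polynomial and the signature. Integral Khovanov homology is determined by the Jones polynomial, the signature, and the homological degrees of the Lee generators. These degrees are the changes in the number of negative crossings under changes of orientation, so our bijection preserves them.
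\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}\textup{(a)}]
By Lemma \ref{L:Classes}, $Q(\widehat T)$ depends only on the class of $T$. Therefore
\begin{equation}\label{Eq:Values}
\#Q(\AL_n)\leq\sum_{|T|<n}\mu(T)^{-1}\leq r_1^{1-n}W_1(r_1)=\tfrac14r_1^{1-n}.
\end{equation}
Since $\#\AL_n=r_0^{-n+o(n)}$, this proves the claim on values.

For $|T|<n$, the fiber of $\widehat T$ has at least $\mu(T)/(16n)$ elements, by Lemma \ref{L:ST}(iii). So, for $0<s<\infty$, the number of links in fibers of size at most $x$ is bounded by
\[
\#\{T\mid |T|<n,\ \mu(T)\leq16nx\}\leq(16nx)^s\sum_{|T|<n}\mu(T)^{-s}\leq(16nx)^sr_s^{-n}.
\]
For detection, take $x=1$ and $s$ so large that $r_0/r_s<\delta$. For fibers, take $x=\eta^n$ and $s$ so small that $\eta^s<r_s/r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}\textup{(b)}]
Write $\Sigma$ for the oriented double branched cover. Greene \cite[Theorem 1.1]{Gr} proved that connected reduced alternating diagrams with the same $\Sigma$ are related by mutations of diagrams. Their Tait graphs then have isomorphic matroids. We use two consequences.
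\begin{enumerate}
\item[(G1)] At most $n$ classes of tangles with $n-1$ crossings share one value of $\Sigma$, since only the root remains to be chosen.
\item[(G2)] Every link in the fiber of $\widehat T$ is $\widehat{T'}$ for some $T'\sim T$. To see this, carry the root along the matroid isomorphism.
\end{enumerate}

By (G1), $\#\Sigma(\AL_n)$ is at least $1/n$ times the coefficient of $z^{n-1}$ in $W_1$. This series has radius $r_1$, so $\limsup v_\Sigma(\AL_n)^{1/n}\geq\rho_v$.

Next let $T$ be polyhedral, with $\mu(T_i)=1$ for all children. By the proof of Lemma \ref{L:Classes}, its class is its $V$-orbit, and the tangles in this orbit have isotopic closures. By (G2), $\Sigma$ detects $\widehat T$. These tangles have generating function $q(W_\infty(z))$, which diverges for $z>r_\infty$. Lemma \ref{L:ST}(iii) now gives $\limsup d_\Sigma(\AL_n)^{1/n}\geq\rho_d$.

Finally, suppose that the proportion of links in fibers of size less than $\eta^n$ is $O(\theta^n)$ with $\theta<1$. By (G2), the fiber of $\widehat T$ has at most $\mu(T)$ elements. Hence
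\[
\sum_{|T|=n-1}\mu(T)^{-s}\leq16n\cdot\#\AL_n\cdot\big(O(\theta^n)+\eta^{-sn}\big).
\]
By Lemma \ref{L:Radius}, $r_0/r_s\leq\max(\theta,\eta^{-s})$. For small $s$ the maximum is $\eta^{-s}$, and so $\eta\leq\eta_*$.
\end{proof}

\section{Proof of the main result: the homologies}\label{S:Homology}

We prove one local relation for Khovanov--Rozansky complexes and one for HOMFLYPT homology. We then build an alternating pattern to which both apply, and show that it occurs often. As usual, $[p/q]$ is the rational tangle with fraction $p/q$. Rational tangles are invariant under $V$ up to isotopy. A tangle is \emph{parallel oriented} if both of its left ends are incoming.

\subsection{Khovanov--Rozansky complexes}

Fix $N\geq2$. Put $\Bbbk=\Z[e_1,\dots,e_N]$ and $p(x)=x^N-e_1x^{N-1}+\dots+(-1)^Ne_N$, with $\deg x=2$ and $\deg e_i=2i$. The equivariant foam construction assigns to an oriented tangle a complex of webs over $\Bbbk$. It respects planar composition and is invariant under Reidemeister moves up to homotopy; see \cite{QR,RW,ETW}, and \cite[Section 1.6]{ETW} for integrality.

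Let $I$ be the web with two parallel strands, and let $B$ be the web in which they merge and split again. Horizontal composition is written $\otimes$. We need the following standard facts about this calculus.
\begin{enumerate}
\item[(F1)] $\operatorname{End}(I)=\Bbbk[x_1,x_2]/(p(x_1),p(x_2))$. The spaces $\operatorname{Hom}(B,I)$ and $\operatorname{Hom}(I,B)$ start in degree one, where they are freely generated over $\Z$ by the unzip $\pi$ and the zip $\iota$.
\item[(F2)] On $B$, symmetric polynomials in the left dots $x_1,x_2$ and in the right dots $x_1',x_2'$ agree. Put
\[
\alpha=x_1-x_2,\quad u=x_1-x_1',\quad v=x_1-x_2',\quad g=\frac{p(x_1)-p(x_2)}{x_1-x_2}.
\]
With a suitable sign for $\iota$, we have $\pi\iota=\alpha$ and $\iota\pi=v$. On $B$ we have $g=0$, and on $I$ we have $g\alpha=0$.
\item[(F3)] The two crossings have complexes
\[
\sigma=\big(B\{N\}\xrightarrow{\pi}I\{N-1\}\big),\qquad
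\sigma^{-1}=\big(I\{1-N\}\xrightarrow{\iota}B\{-N\}\big),
\]
with $I$ in homological degree zero. Here a foam of degree $d$ lowers the shift by $d$.
\end{enumerate}

\begin{Lemma}\label{L:Twist}
The complexes of the two parallel oriented tangles $[\pm1/3]$ are homotopy equivalent to
\[
X=\big(B\xrightarrow{\pi}I_0\xrightarrow{g}I_1\xrightarrow{\alpha}I_2\big)
\quad\text{and}\quad
Y=\big(I^2\xrightarrow{\alpha}I^1\xrightarrow{g}I^0\xrightarrow{\iota}B\big),
\]
where shifts are omitted and the indices only name copies of $I$.
\end{Lemma}

\begin{proof}
Adding a full twist to the two lower ends defines an exact functor $F$ on the homotopy category. It is an equivalence by Reidemeister II, and $F(I)\simeq I$ by Reidemeister I. Choose the handedness so that $F(\sigma^{-1})\simeq\sigma$. We must compute $F(\sigma)$.

By (F1), the degree zero morphisms $\sigma^{-1}\to I\{1-N\}$ form a group $\Z$, generated by the projection. The cone of the projection is $B\{-N\}$. So $F$ sends the projection to a generator of the group of morphisms $\sigma\to I\{1-N\}$. There are no homotopies here, so this group consists of the $f\in\operatorname{End}(I)$ of degree $2N-2$ with $f\pi=0$. It contains $g$, which is not a proper integer multiple of any element of $\operatorname{End}(I)$. The generator is therefore $\pm g$, and
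\[
F(B\{-N\})\simeq\big(B\{N\}\xrightarrow{\pi}I\{N-1\}\xrightarrow{g}I\{1-N\}\big),
\]
with the last term in homological degree zero.

Likewise, $F(\pi)$ generates the group of $f\in\operatorname{End}(I)$ of degree two with $fg=0$. This group contains the primitive element $\alpha$, so $F(\pi)=\pm\alpha$. As $\sigma$ is the cone of $\pi$, we get $F(\sigma)\simeq X$. The same argument for $F^{-1}$, with all arrows reversed, gives $F^{-1}(\sigma^{-1})\simeq Y$.
\end{proof}

\begin{Theorem}\label{T:Commute}
\textup{(}\textbf{Opposite twists commute.}\textup{)}
The parallel oriented tangles $[1/3]+[-1/3]$ and $[-1/3]+[1/3]$ have homotopy equivalent graded complexes over $\Bbbk$.
\end{Theorem}

\begin{proof}
In $X\otimes Y$, the only arrow into $B\otimes B$ comes from $B\otimes I^0$, and the only arrow out of it goes to $I_0\otimes B$. As in the proof of Reidemeister II invariance, the digon relation splits $B\otimes B$ into two copies of $B$. The first arrow has an invertible component to one copy, and the second is invertible on the other. Gaussian elimination removes these three terms. As no other arrows meet $B\otimes B$, it leaves the remaining arrows unchanged.

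Write $I_i^j=I_i\otimes I^j$. In order of homological degree, the remaining terms are
\[
B\otimes I^2;\quad B\otimes I^1,\,I_0^2;\quad I_0^1,\,I_1^2;\quad I_0^0,\,I_1^1,\,I_2^2;\quad
I_1^0,\,I_2^1;\quad I_1\otimes B,\,I_2^0;\quad I_2\otimes B.
\]
Give the differential of $Y$ the sign $+$ next to $I_0,I_2$, and the sign $-$ next to the terms $B,I_1$ of $X$. On $B$, the map $\alpha$ acts from the left as $x_1-x_2=v+u$, and from the right as $x_1'-x_2'=v-u$. So we obtain the case $\epsilon=1$ of the complex
\begin{align*}
C_\epsilon\colon\quad
B\xrightarrow{\mat{\epsilon u-v\\ \pi}}B\oplus I
&\xrightarrow{\mat{\pi&\alpha\\0&g}}I^{\oplus2}
\xrightarrow{\mat{g&0\\g&-\alpha\\0&\alpha}}I^{\oplus3}\\
&\xrightarrow{\mat{g&-g&0\\0&\alpha&\alpha}}I^{\oplus2}
\xrightarrow{\mat{-\iota&0\\ \alpha&g}}B\oplus I
\xrightarrow{\mat{\epsilon u+v&\ \iota}}B.
\end{align*}
For $Y\otimes X$ we may use the same signs, since the two standard sign rules give isomorphic total complexes. Only left and right are exchanged. Thus $Y\otimes X\simeq C_{-1}$, with the same shifts.

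Define a map $C_1\to C_{-1}$ on the seven terms by
\[
1,\quad\mat{-1&-2\iota\\0&1},\quad\mat{-1&0\\0&1},\quad
\mat{1&-2&-2\\0&-1&-2\\0&0&1},\quad\mat{1&0\\0&-1},\quad\mat{1&0\\-2\pi&-1},\quad-1.
\]
The first and last squares commute because $\iota\pi=v$. The second and fifth commute because $\pi\iota=\alpha$. The middle two commute by direct multiplication. Every matrix preserves the grading and is triangular with diagonal entries $\pm1$. Hence $C_1\cong C_{-1}$.
\end{proof}

\subsection{HOMFLYPT homology}

The HOMFLYPT homology of a braid closure is obtained by applying Hochschild homology to each term of the Rouquier complex, and then taking homology. Its normalization depends only on the number of strands and the exponent sum. See \cite{Kh}, and \cite{Kr2} for the version over $\Z$. Let $T^\flat$ be the half-turn of $T$ about the horizontal axis. The next lemma is the form of \cite[Corollary 1.2]{Ja} that we need.

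\begin{Lemma}\label{L:HOMFLYPT}
Let $S$ and $T$ be parallel oriented tangles. The braid-like closures of $S+T$ and $S+T^\flat$ have isomorphic HOMFLYPT homology over $\Z$.
\end{Lemma}

\begin{proof}
By Alexander's theorem for tangles \cite[Lemma 3.4]{Ja}, $T$ comes from a braid $\beta$ by closing all strands but the first two. Similarly, $S$ comes from a braid $\beta'$ by closing all strands but the last two. Let the two braids overlap in these two strands, and let $\sigma$ be their crossing. By a flype, our links are the closures of $\beta'\beta$ and $\beta'\sigma\beta\sigma^{-1}$.

Put $R=\Z[x_1,x_2]$ and $E=\Z[x_1,x_2,x_1',x_2']$, and let $\tau$ exchange the indices $1$ and $2$. In this proof $B=R\otimes_{R^\tau}R$, and $\sigma^{\pm1}$ also denote the Rouquier complexes $B\to R$ and $R\to B$. For a term $M$ of the Rouquier complex of $\beta$, let
\[
\Tr M=M\otimes\Lambda[\zeta_1,\zeta_2,\dots],\qquad d\zeta_i=t_i-t_i',
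\]
where $t_i,t_i'$ are the variables at the two ends of the $i$th closed strand. This is an object of the graded derived category $D(E)$. Define $\Tr M'$ likewise for a term $M'$ belonging to $\beta'$, with primed and unprimed variables exchanged, and put $\Psi_{M'}(Z)=H_*(\Tr M'\otimes^L_EZ)$. The homology of the first link is computed by the complex with terms $\Psi_{M'}(\Tr M)$.

\emph{Step 1. The complex formed by the $\Tr M$, over the additive category $D(E)$, is isomorphic to its twist by $\tau$.}
Each $M$ is a commutative ring generated by edge variables. Its relations equate the symmetric functions on the two sides of each wide edge. So the substitution
\[
\varphi\colon\quad t\mapsto x_1+x_2-t\quad\text{for every edge variable }t,\qquad \zeta_i\mapsto-\zeta_i
\]
is an involution of $\Tr M$. It commutes with unzips, which are quotient maps. It anticommutes with zips, which multiply by a difference of two variables. After inserting a sign for each zipped crossing, it commutes with the Rouquier differential.

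Put $\Delta=x_1+x_2-x_1'-x_2'$, and let $\widetilde E=E\otimes\Lambda[\xi]$ with $d\xi=\Delta$. Since $\Delta+\sum_i(t_i-t_i')=0$ in $M$, the rule $\xi\mapsto-\sum_i\zeta_i$ makes $\Tr M$ a dg $\widetilde E$-module, naturally in $M$. The map $\varphi$ is semilinear for the automorphism
\[
(x_1,x_2,x_1',x_2',\xi)\mapsto(x_2,x_1,x_2'+\Delta,x_1'+\Delta,-\xi)
\]
of $\widetilde E$. Extend $\tau$ by $\tau(\xi)=\xi$. These two automorphisms induce the same map on $E/(\Delta)$. As $\widetilde E\to E/(\Delta)$ is a quasi-isomorphism, twisting by them gives naturally isomorphic functors on $D(\widetilde E)$. Restricting to $E$ proves the claim.

\emph{Step 2. Each $\Tr M$ lies in the class $\mathcal A\subset D(E)$ generated by $R$ and $B$ under shifts, direct sums and direct summands.}
This is the usual induction on the number of strands and the length of the word in the bimodules $B_i$ defining $M$; compare \cite{Ra}. Up to shifts, $B_iB_i\cong B_i\oplus B_i$, distant $B_i$ commute, and $B_iB_{i\pm1}B_i$ is a summand of $B_{i\pm1}B_iB_{i\pm1}\oplus B_i$. Braid moves turn any word into one that has two equal adjacent letters or contains the last generator at most once. So we may assume the latter.

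Now close the last strand, with variables $t,t'$. If the last generator is absent, we get a sum of shifts of the same word on fewer strands. Otherwise, let $x,x'$ be the neighboring variables at that generator. It is resolved by the Koszul complex on $x+t-x'-t'$ and $(t-t')(t-x')$. Setting $t=t'$ leaves the Koszul complex on $x-x'$ and $0$, which is a sum of shifts of the identity bimodule. This completes the induction.

\emph{Step 3. Conjugation by $\sigma$ acts as $\tau$.}
For $Z\in\mathcal A$, apply $\Psi_{M'}$ to each of the three terms of $\sigma\otimes_RZ\otimes_R\sigma^{-1}$. The resulting complex has homology only in the middle. Indeed, for $Z=R$ and $Z=B$ there is a homotopy equivalence $\sigma Z\sigma^{-1}\simeq Z$, and the property passes to shifts, sums and summands. So the spectral sequence of this three-step filtration collapses, and the middle homology is $\Psi_{M'}$ of the total complex of $\sigma Z\sigma^{-1}$.

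Let $R_\tau$ be $R$ with the right action twisted by $\tau$. The sequences $0\to R_\tau\to B\to R\to0$ and $0\to R\to B\to R_\tau\to0$ are exact, and their terms are free on either side. Hence $\sigma$ and $\sigma^{-1}$ are quasi-isomorphic to $R_\tau$ with opposite shifts, and the total complex is quasi-isomorphic to $\tau^*Z$. All these identifications are natural for chain maps in $Z$ and $M'$.

The complex for $\beta'\sigma\beta\sigma^{-1}$ totalizes a bounded double complex whose columns are sums of the three-term complexes above, with $Z=\Tr M$. Its homology is therefore computed by the complex with terms $\Psi_{M'}(\tau^*\Tr M)$. By Step 1, this is isomorphic to the complex for $\beta'\beta$.
\end{proof}

\subsection{An alternating pattern}

With $[1/3]=c*c*c$ and $[2/3]=c*(c+c)$, put
\[
U=[1/3]+[2/3],\quad U'=[2/3]+[1/3],\qquad K=c+(c*U*U),\quad K'=c+(c*U'*U').
\]
By Lemma \ref{L:ST}(i), $K$ and $K'$ are distinct elements of $\T$. Each has $14$ crossings. The strands of $U$ and $U'$ join opposite ends, while those of $K$ and $K'$ join NW to NE and SW to SE. None of these tangles has a closed component.

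Given a shadow $S\in\T$, draw a circle around it that crosses its four ends. This is the five-slot basic template with $S$ in the center. (In this subsection we identify the central slot with the standard disk without turning it. Lemma \ref{L:ST} does not depend on this choice.) Replace one fixed crossing on the circle by $K$ or by $K'$, and call the results $\Phi(S)$ and $\Phi'(S)$.

The strand that meets $K$ passes through it, runs around the circle, and passes through $K$ again in the same horizontal direction. Thus $\Phi(S)$ joins the same pairs of ends as $S$, has no new closed component, and has $|S|+17$ crossings. The same holds for $\Phi'(S)$.

\begin{Lemma}\label{L:Switch}
Replacing $\Phi(S)$ by $\Phi'(S)$ in an alternating diagram does not change $\mathbf Q$.
\end{Lemma}

\begin{proof}
The orientations of the two links correspond. In each of them, both strands of $K$ run in the same horizontal direction. Following them through $K$ shows that the same is true in each copy of $U$. So $K$ and the copies of $U$ are parallel oriented, each possibly after a half-turn of the plane.

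We have $U^\flat=U$, so $K^\flat=c+(U*U*c)$. Flyping the bottom crossing to the top rotates both copies of $U$ about the vertical axis, which turns them into $U'$. Hence $K^\flat=K'$. The links are therefore mutants, and Lemma \ref{L:HOMFLYPT} identifies their HOMFLYPT homologies.

Since $[2/3]=[-1/3]+[1]$, a flype gives isotopies
\[
U=[1/3]+[-1/3]+[1],\qquad U'=[-1/3]+[1/3]+[1].
\]
Two applications of Theorem \ref{T:Commute} identify the $\gl_N$ complexes for every $N$. If the alternating diagram contains the mirror image of $K$, then all signs change and the same argument applies.
\end{proof}

The \emph{nodes} of $T\in\T$ are $T$ itself, its children, their children, and so on. They form a plane tree. A node is \emph{special} if it has the form $\Phi(S)$ or $\Phi'(S)$. Let $\mathcal X$ be either $\T$ or the set of $T\in\T$ whose closure is a knot, and let $\ell_n$ count its elements with $n$ crossings. The next lemma uses annular insertion as in \cite{Ch}; we prove the version for nodes that we need.

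\begin{Lemma}\label{L:Pattern}
The limit $\Lambda=\lim\ell_n^{1/n}$ exists and exceeds $1$. For some $\varepsilon>0$ and $\Lambda'<\Lambda$, only $O(\Lambda'^{\,n})$ elements of $\mathcal X$ with $n$ crossings have fewer than $\varepsilon n$ special nodes.
\end{Lemma}

\begin{proof}
For $\mathcal X=\T$ we have $\Lambda=\lambda$. In the knot case, $\ell_n=2h_n$, where $h_n$ counts the tangles without closed components that join NW to NE. Rational tangles show $h_n\geq1$ for $n\geq2$, and $K,K'$ show $h_{14}\geq2$. The injection $(S,T)\mapsto\Phi(S)+\Phi(T)$ gives $h_{n+n'+34}\geq h_nh_{n'}$. Fekete's lemma yields the limit, and $\Lambda>1$.

A tangle with $n$ crossings and $\nu$ nodes is determined by its plane tree, the kinds of its nodes, its templates, and its numbers of free crossings. There are at most $4^k$ templates with $k$ slots, as $q(1/4)<1$. So there are at most $64^\nu\binom{n+\nu}{\nu}$ such tangles. We can therefore fix $t>0$ such that the tangles with fewer than $tn$ nodes have growth rate below $\Lambda$.

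Let $0<\varepsilon<t$ and $k=\lceil\varepsilon n\rceil$. Let $\ell_n'$ count the elements of $\mathcal X$ with $n$ crossings, at least $tn$ nodes, and fewer than $\varepsilon n$ special nodes. In such a tangle, choose $k$ nodes and apply $\Phi$ at each. A polyhedral tangle is allowed at any node, so the result is in normal form. It lies in $\mathcal X$ and has $n+17k$ crossings.

No old node becomes special, because the four outer slots of a special node contain no polyhedral node. So the result has at most $2k$ special nodes. The original tangle and the chosen nodes can be recovered once we know which special nodes are new. Thus
\[
\ell_n'\,(tn/k)^k\leq4^k\ell_{n+17k},\qquad\text{so}\qquad
\limsup(\ell_n')^{1/n}\leq\Lambda\,(4\Lambda^{17}\varepsilon/t)^{\varepsilon}.
\]
This is less than $\Lambda$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}\textup{(c)}]
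Let $k(T)$ be the number of special nodes of $T\in\mathcal X$. We may switch between $K$ and $K'$ at each of them independently, and this neither creates nor destroys special nodes. By uniqueness of the normal form, $\mathcal X$ splits into switching classes, and the class of $T$ has $2^{k(T)}$ elements. By Lemma \ref{L:Switch}, $\mathbf Q$ is constant on the closures of each class. Lemma \ref{L:Pattern} gives
\[
\#\mathbf Q(X_n)\leq\sum_{T\in\mathcal X,\ |T|<n}2^{-k(T)}\in O(\Lambda_1^n)
\quad\text{for some }1<\Lambda_1<\Lambda.
\]
On the other hand, $\#X_n\geq\ell_{n-1}/(16n)$. So $d_{\mathbf Q}(X_n)\leq v_{\mathbf Q}(X_n)\in O(\delta^n)$ for some $\delta<1$. The fibers of size less than $\eta^n$ cover a proportion at most $\eta^nv_{\mathbf Q}(X_n)$ of $X_n$, so any $\eta\in(1,1/\delta)$ works.
\end{proof}

\section{Numerical values of the constants}\label{S:Numbers}

It remains to prove the inequalities at the start of Theorem \ref{T:Main}. The estimates below need only a pocket calculator.

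Take $z=r_s$, and let the weight of a class be the total weight of its members. Let $P_k$ be the sum of the $k$th powers of the weights of all classes. Let $G_k$ be the same sum over the classes of vertical sums and polyhedral tangles. Thus $P_1=1/4$ and $G_1=\gamma_s$.

There are $1,2,4$ tangles with $1,2,3$ crossings, all with $\mu=1$, and $0,1,2$ of them are vertical sums. Since $z\geq r_0=0.1626563\ldots$ and $\gamma_s\leq\gamma_0$, the other classes contribute less than $0.018$ to $P_1$ and less than $0.01$ to $G_1$. For $s\geq1$, each of them has weight at most $z^4$. Hence
\begin{equation}\label{Eq:Powers}
0\leq P_k-z^k-2z^{2k}-4z^{3k}\leq0.018\,z^{4k-4},\qquad
0\leq G_k-z^{2k}-2z^{3k}\leq0.01\,z^{4k-4}.
\end{equation}
For $s=0$ the same holds with the upper bounds $0.018^k$ and $0.01^k$.

Weight a template labeled by classes by the product of the weights of its labels. For a subgroup $V'\leq V$ of order $k\in\{2,4\}$, let $\operatorname{Fix}(V')$ be the total weight of the labeled templates that it fixes. The four ends of a basic template lead to four distinct slots, and $V'$ permutes these freely if it preserves the template. As $P_i\leq4^{-i}$, an invariant template with $l$ slots contributes at most $P_k^{4/k}4^{4-l}$. Equality holds for the five-slot template. So
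\begin{equation}\label{Eq:Fix}
\tfrac14P_k^{4/k}\leq\operatorname{Fix}(V')\leq\tfrac{256}{540}P_k^{4/k}.
\end{equation}

For $s=1$ we count multisets of children and orbits of labeled templates. For $s=\infty$ we count constant lists and fixed templates. This gives
\begin{align*}
A_1&=\exp\Big(\sum_{k\geq1}\frac{G_k}k\Big)-1-\gamma_1,&
y_1&=\frac14\Big(\frac1{540}+\sum_{\#V'=2}\operatorname{Fix}(V')\Big),\\
A_\infty&=\sum_{k\geq2}G_k,& y_\infty&=\operatorname{Fix}(V).
\end{align*}
Given an interval containing $r_s$, these formulas, together with \eqref{Eq:Critical}, \eqref{Eq:Powers} and \eqref{Eq:Fix}, bound $y_s$, then $\gamma_s$, then $A_s$, and finally $r_s$ again. We start from $r_0\leq r_s\leq1/6$ and do this twice:
\[
\begin{array}{ccccc}
\toprule
s&\text{known interval for }r_s&10^6y_s&10^6A_s&\text{new interval for }r_s\\
\midrule
1&[0.1626,0.1667]&[608,772]&[1281,1425]&[0.1642,0.1646]\\
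1&[0.1642,0.1646]&[615,755]&[1345,1366]&[0.16434,0.164464]\\
\infty&[0.1626,0.1667]&[174,367]&[755,846]&[0.1652,0.1656]\\
\infty&[0.1652,0.1656]&[186,358]&[806,823]&[0.16533,0.165468]\\
\bottomrule
\end{array}
\]
Dividing $r_0$ by the final intervals gives the stated bounds on $\rho_v$ and $\rho_d$.

For $\eta_*$, take $s=0$. Then $0.000737\leq G_2\leq0.000838$, $G_3\leq0.00002$ and $P_2\leq0.0283$. A nonconstant list has two orderings if its length is two, and at least three if its length is three. Therefore
\[
0.00087\leq(\gamma_0^2-G_2)\log2+(\gamma_0^3-G_3)\log3\leq a\leq
(\gamma_0^2-G_2)\log2+\sum_{k\geq3}\gamma_0^k\log k!\leq0.00105.
\]
If a labeled template is fixed by $i$ of the three involutions in $V$, then $\log m\geq\log4-i\log2$. By \eqref{Eq:Fix},
\[
0.00177\leq\frac{\log4}{540}-3\cdot\frac{256}{540}P_2^2\log2\leq b\leq\frac{\log4}{540}\leq0.00257.
\]
With $\kappa=0.5477\ldots$ and $r_0(5/4-\kappa)=0.11422\ldots$, formula \eqref{Eq:Constants} gives $0.016<\log\eta_*<0.0216$. This completes the proof of Theorem \ref{T:Main}.

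\section{Further consequences}

We end with two statements that follow directly from the proof. The first replaces the upper bounds of \cite{St,KLTVZ} for the growth of mutation classes by its exact value.

\begin{Proposition}
\textup{(}\textbf{Growth of mutation classes.}\textup{)}
The number of mutation classes in $\AL_n$ has upper exponential growth rate $1/r_1\in(6.080,6.085)$. The number of links that are alone in their class has upper exponential growth rate $1/r_\infty\in(6.043,6.049)$.
\end{Proposition}

\begin{proof}
By Greene's theorem, the mutation classes are the fibers of $\Sigma$. Apply Theorem \ref{T:Main}(a) and (b).
\end{proof}

The second is a bound with no asymptotic error term.

\begin{Proposition}
\textup{(}\textbf{A bound for every $n$.}\textup{)}
For all $n\geq2$, the green invariants jointly take at most $\frac14\cdot6.085^{\,n-1}$ values on $\AL_n$.
\end{Proposition}

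\begin{proof}
Combine Lemma \ref{L:Green} and \eqref{Eq:Values} with $r_1\geq0.16434$.
\end{proof}

\end{document}
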